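# High-Accuracy Convex Optimization with False Oracle Answers

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study composite convex problems in $\mathbb R^n$ whose deterministic oracle for values and gradients may give up to $K$ arbitrary false answers. The false answers are chosen adaptively, and $K$ is known. For an $L$-smooth main term, accuracy $\varepsilon$, and initial distance $R$, we construct a method that makes $\tilde O(n^{3+\vartheta}+K)$ calls for any fixed $\vartheta>0$. The hidden factors are polylogarithmic in $n$ and $LR^2/\varepsilon$. By contrast, nonsmooth problems at high accuracy require on the order of $nK$ calls. For a $(\delta,L)$-oracle with $\delta\le\varepsilon/80$ in the Euclidean norm, we prove an upper bound $\tilde O(n^{O(1)}+PK)$ and a lower bound $PK/64$, where $P=1+\min\{n,\sqrt{L\delta}R/\varepsilon\}$. This determines the complexity up to logarithmic factors whenever $K$ exceeds a fixed power of $n$.

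---

Cutting plane methods solve a convex problem in $n$ variables with $O(n\ln(1/\varepsilon))$ oracle calls, whereas gradient methods need a power of $1/\varepsilon$ [1]. Work on inexact oracles [2–4] showed that a higher rate of convergence comes with a higher sensitivity to small errors. Here we examine gross errors: most answers are right, but a few are arbitrary.

Fast methods look especially fragile in this setting, because one false cut can discard the solution. Repeating each call $2K+1$ times protects a cutting plane method against $K$ false answers, at a price of at least $n$ calls for each. For nonsmooth functions a price of order $n$ is unavoidable. We show that smoothness reduces it to a polylogarithmic one, while the remaining cost stays polynomial in $n$ and $\ln(1/\varepsilon)$.

Let us state the problem. We minimize

$$\varphi(x)=f(x)+h(x),\qquad x\in Q, \tag{1}$$

where $Q\subseteq\mathbb R^n$ is closed and convex, and $f,h$ are convex and lower semicontinuous on $Q$. The norm is Euclidean. We know $Q$, $h$, and a point $x_0\in Q$ within distance $R$ of a solution $x^*$. An $\varepsilon$-solution is a point $y\in Q$ with $\varphi(y)\le\varphi^*+\varepsilon$, where $\varphi^*=\varphi(x^*)$.

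The function $f$ has a $(\delta,L)$-oracle [2] with known $\delta$ and $L$. This is a fixed map $x\mapsto(f_\delta(x),g_\delta(x))$ such that

$$0\le f(y)-f_\delta(x)-\langle g_\delta(x),y-x\rangle\le\frac L2\|y-x\|^2+\delta,\qquad x,y\in Q. \tag{2}$$

An adversary who knows the method and sees its queries may replace at most $K$ answers by arbitrary pairs. Repeating a false answer counts again. The number $K$ is known. Put

$$\kappa=1+\frac{LR^2}{\varepsilon},\qquad \mathcal L=2+\ln(n\kappa),\qquad P=1+\min\Big\{n,\frac{\sqrt{L\delta}\,R}{\varepsilon}\Big\}.$$

We fix $\vartheta\in(0,1]$. The notation $\tilde O(X)$ means at most $X\mathcal L^C$, where $C$ depends only on $\vartheta$.

The intermediate gradient methods of [3, 4] control the accumulation of $\delta$, and [4] also treats unbiased noise, but neither admits false answers. For $n=1$, the problem is essentially binary search with lies, where each lie costs $O(1)$ questions [5]. In online optimization with gradients bounded by $M$, each outlier adds $\Theta(MR)$ to the regret [6], which corresponds to a price of order $MR/\varepsilon$. Other models of corrupted feedback are studied in [7, 8]. We know of no earlier method whose price per false answer is polylogarithmic and whose remaining cost is polynomial in $n$ and $\ln(1/\varepsilon)$.

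Our results are as follows.

(1) For $\delta=0$, and more generally for sufficiently small $\delta$, an $\varepsilon$-solution can be found with $\tilde O(n^{3+\vartheta}+K)$ calls (Theorem 2, the main result). The method is deterministic, and a fraction $\mathcal L^{-C}$ of all its answers may be false.

(2) For every $\delta\le\varepsilon/80$, it suffices to make $\tilde O(n^{O(1)}+PK)$ calls, and even randomized methods need $PK/64$ calls (Theorem 3). Thus the oracle error moves the price of a false answer from $\tilde O(1)$ to order $n$.

(3) Both upper bounds use a dimension-free procedure that turns bounded gradients into small ones and depends only logarithmically on smoothness (Theorem 1).

A certificate of optimality for a nonsmooth function can involve about $n$ answers, and the adversary needs to falsify only one. For a smooth function we arrange that each important claim is the gradient at a single point, which can be checked by repetition. We obtain logarithmic dependence on $\varepsilon$ by approximating level sets from inside. Removing a false point from an inner approximation changes its ellipsoid only by a rank-one term.

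Several ingredients have earlier sources. Accumulated penalties come from variational principles [9] and recursive regularization [10]. Hierarchical checking and repetition appear in [11]. We use the radial transformation of [12, 13] and a variant of the growth of inscribed simplices in [14]. First-order steps alternate with rescaling in [15].

We use the following terminology. A *vote* is the most frequent outcome of repeated evaluations at one point. It can be wrong only if at least half of them are false. A procedure is *$(N,p)$-reliable* if it makes at most $N$ calls and is correct whenever fewer than $N/p$ answers are false. Reliability obeys three rules.

(a) A sequence of $k$ procedures, each $(N,p)$-reliable, is $(kN,kp)$-reliable.

(b) If the calls of an $(N,p)$-reliable procedure are answered by $(N',p')$-reliable procedures, the result is $(NN',pp')$-reliable. Indeed, each wrong inner result takes at least $N'/p'$ false answers.

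(c) An $(N,p)$-reliable procedure that calls a fixed map can be made $(N',3p)$-reliable for any $N'\ge N$. Take the largest integer $r$ with $(2r+1)N\le N'$ and replace each call by a vote of $2r+1$ calls. A wrong vote takes $r+1$ false answers, and $(r+1)N\ge N'/3$.

In particular, an $(N,p)$-reliable method yields one that tolerates $K$ false answers with $O(N+p(K+1))$ calls.

We begin with the procedure for small gradients. Let $\psi:\mathbb R^n\to\mathbb R$ be convex, with a $\Lambda$-Lipschitz gradient and a minimizer $x_\psi$. Let $\gamma$ be a fixed map with $\|\gamma-\nabla\psi\|\le\nu$ everywhere. An *$M$-step from $x$* is a pair $(y,s)$ such that

$$\|s\|\le M,\qquad \langle s,x-y\rangle\ge\frac M4\|x-y\|. \tag{3}$$

It is *true* if $s=\gamma(y)$, and *false* otherwise. For example, $(x,\gamma(x))$ is a true $M$-step when $\|\gamma(x)\|\le M$. For a convex function $\Psi$ that is bounded below, define the convex function

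$$\Psi^\lambda(x)=\inf_y\{\Psi(y)+\lambda\|x-y\|\}.$$

**Lemma 1.** *Let $\nu\le M/16$ and $0<\lambda\le M/8$. Let $q$ be convex and $M/16$-Lipschitz, and suppose that $\Psi=\psi+q$ has a minimizer $u$ in the ball $B(z,r)$. Starting at $x_1=z$, take an $M$-step $(y_k,s_k)$ from $x_k$, choose $g_k\in s_k+\partial q(x_k)$, and set*

$$x_{k+1}=\operatorname{proj}_{B(z,r)}\Big(x_k-\frac{r}{2M\sqrt T}\,g_k\Big),\qquad k=1,\dots,T.$$

*If $t$ of the steps are false, the average $\bar x$ of $x_1,\dots,x_T$ satisfies*

$$\Psi^\lambda(\bar x)-\Psi(u)\le\frac{2Mr}{\sqrt T}+\frac{4Mrt}{T}+2\nu r. \tag{4}$$

*If every $\gamma(y)$ is a $\bar\delta$-subgradient of $\psi$ at $y$, the last term can be replaced by $\bar\delta$.*

**Proof.** For a true step, convexity and (3) give

$$\psi(y_k)-\psi(u)\le\langle s_k,x_k-u\rangle-(M/4-\nu)\|x_k-y_k\|+2\nu r.$$

For $\bar\delta$-subgradients the same holds with $\bar\delta$ in place of $2\nu r$. Adding $q(y_k)\le q(x_k)+(M/16)\|x_k-y_k\|$ and using the convexity of $q$, we get

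$$\Psi^\lambda(x_k)-\Psi(u)\le\langle g_k,x_k-u\rangle+2\nu r.$$

For a false step, the left side is at most $2\lambda r\le\langle g_k,x_k-u\rangle+4Mr$, because $\|g_k\|\le17M/16$. The usual projection inequality gives $\sum_k\langle g_k,x_k-u\rangle\le2Mr\sqrt T$. Averaging proves (4). ∎

A *chain with slope $\tau$ from $x$* is the following construction. Choose $r_0\ge\|x-x_\psi\|$ and an integer $I\ge1$ with $2^{-I}r_0\le\tau/(216\Lambda)$. Put

$$r_i=2^{-i}r_0,\qquad \lambda=\frac{\tau}{24I},\qquad z_0=x,\qquad \Psi_0=\psi+\frac\tau2\|\cdot-x\|.$$

For $i=1,\dots,I$, choose $z_i\in B(z_{i-1},r_{i-1})$ and set $\Psi_i=\Psi_{i-1}+\lambda\|\cdot-z_i\|$. Call $z_i$ *accurate* if

$$\Psi_{i-1}^\lambda(z_i)\le\min\Psi_{i-1}+\lambda r_i.$$

The *endpoint* of the chain is $y=z_I$ if $\|z_I-x\|>8r_I$, and $y=x$ otherwise.

**Lemma 2.** *If $i=0$ or $z_i$ is accurate, all minimizers of $\Psi_i$ lie in $B(z_i,r_i)$. If $z_I$ is accurate and $\nu\le\tau/24$, then $(y,\gamma(y))$ is a $\tau$-step from $x$.*

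**Proof.** For $i=0$, compare a minimizer with $x_\psi$. For $i\ge1$, we have $\min\Psi_i=\Psi_{i-1}^\lambda(z_i)$, so any minimizer $u$ satisfies

$$\lambda\|u-z_i\|\le\min\Psi_i-\min\Psi_{i-1}\le\lambda r_i.$$

Now let $u$ minimize $\Psi_I$. There is a vector $w$ with $\|w\|\le1$, $\langle w,x-u\rangle=\|x-u\|$, and $\|\nabla\psi(u)-\tau w/2\|\le I\lambda$. Since $\|y-u\|\le9r_I$,

$$\|\gamma(y)-\tau w/2\|\le I\lambda+9\Lambda r_I+\nu\le\tau/8.$$

Hence $\|\gamma(y)\|\le\tau$. The second inequality in (3) is trivial if $y=x$. Otherwise it follows from

$$\langle w,x-y\rangle\ge\|x-y\|-2r_I\ge\tfrac34\|x-y\|.\qquad∎$$

Suppose that we can call $\gamma$ and a source of $M$-steps, and that both kinds of answers may be false. Given $x$, $D\ge\|x-x_\psi\|$, and $\tau\le M/16$, set

$$I=\Big\lceil\log_2\Big(2+\frac{216\Lambda DM}{\tau^2}\Big)\Big\rceil,\qquad G=2^{17}I^3,\qquad d=\max\{1,\lfloor\vartheta\log_G(M/\tau)\rfloor\},$$

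$$b=(M/\tau)^{1/d},\qquad T=\lceil(192bI)^2\rceil,\qquad S=IT,$$

$$M_j=Mb^{-j},\qquad D_j=3^{d-j}D,\qquad m_j=(2S)^j,\qquad m=m_d.$$

Then $16\le b\le G^{2/\vartheta}$ and $2S\le Gb^2$, so

$$S\le G^{1+4/\vartheta},\qquad m\le G\,(M/\tau)^{2+\vartheta}. \tag{5}$$

Level $0$ is the given source of steps. Level $j\ge1$, called at a point $x'$, works as follows.

## ALGORITHM 1: SMALL GRADIENTS

**repeat**

**Step 1.** Build a chain with slope $M_j$ from $x'$, with $r_0=D_j$. Compute each $z_i$ by $T$ iterations of Lemma 1 for $\Psi_{i-1}$ on $B(z_{i-1},r_{i-1})$, taking the steps from level $j-1$.

**Step 2.** At the endpoint $y$, obtain $s$ by a vote of $m_j$ calls to $\gamma$.

**until** $(y,s)$ is an $M_j$-step from $x'$. Return $(y,s)$.

The algorithm calls level $d$ at $x$. If it has not finished after $7Sm$ calls, it returns $(x,0)$.

**Theorem 1.** *Let $\nu\le\tau/(192I)$. If fewer than $m/2$ answers are false, Algorithm 1 returns a true $\tau$-step from $x$. Thus it is $(7Sm,14S)$-reliable. Whatever the answers, all its queries lie within $DM/\tau$ of both $x$ and $x_\psi$.*

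**Proof.** A chain at level $j$ stays within $2D_j$ of its starting point. By induction, level $j$ is called within $D_j$ of $x_\psi$. The distance bounds now follow from $3^d\le M/\tau$, and the choice of $I$ is admissible at every level.

Consider one pass through the loop in which all steps from level $j-1$ are true. Here $\lambda=M_j/(24I)$, and the penalties are $M_j$-Lipschitz with $M_j\le M_{j-1}/16$. The right side of (4) is at most $\lambda r_{i-1}/2=\lambda r_i$. Lemmas 1 and 2 show inductively that all $z_i$ are accurate. If the vote is also right, the pass is accepted.

Any accepted step with a right vote is true, no matter how its point was found.

Let $K_0$ count false steps at level $0$, and let $K_j$ count false answers in votes at level $j\ge1$. There are at most $2K_j/m_j$ wrong votes at level $j$. In any finite part of the run, the number $a_j$ of passes at level $j<d$ therefore satisfies

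$$a_j\le Sa_{j+1}+\frac{2K_{j-1}}{m_{j-1}}+\frac{2K_j}{m_j}.$$

For $j=d$, the first term is replaced by $1$. Multiplying by $m_j$ and summing gives

$$\sum_{j=1}^d m_ja_j\le2m+(8S+4)\sum_{j=0}^dK_j.$$

Level $0$ is called at most $Sa_1=m_1a_1/2$ times. If $\sum K_j<m/2$, the total is at most $(6S+6)m<7Sm$ calls, so the run finishes. Its last vote has $m$ calls and is right. ∎

Next we reduce (1) to an unconstrained smooth problem. Increase $L$ to $\kappa\varepsilon/R^2$, then translate and rescale so that

$$x_0=0,\qquad R=1,\qquad L=1/3,\qquad \varepsilon=1/(3\kappa).$$

The Moreau envelope

$$\bar\varphi(x)=\min_{y\in Q}\{\varphi(y)+\tfrac12\|y-x\|^2\}$$

has a $1$-Lipschitz gradient and attains its minimum $\varphi^*$ at $x^*$. We may always increase $\delta$. Assume $0<\delta\le1$ and put $\bar\delta=4\delta$.

**Lemma 3.** *With $O(\ln(2+(1+\|x\|^2)/\delta))$ true answers, one can deterministically compute an affine function $\ell_x\le\bar\varphi$ and a point $y(x)\in Q$ such that*

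$$\max\{\bar\varphi(x),\varphi(y(x))\}\le\ell_x(x)+\bar\delta. \tag{6}$$

**Proof.** Let $\Phi=\varphi+\frac12\|\cdot-x\|^2$ and $y_0=0$. Obtain $\Phi_k\le\Phi$ by replacing $f$ with its affine model at $y_k$. Let $y_{k+1}$ minimize $\Phi_k$ on $Q$, with value $v_k$, and put $\Delta_k=\Phi(y_{k+1})-v_k$.

By (2), $\Delta_k\le\frac16\|y_{k+1}-y_k\|^2+\delta$. For $k\ge1$, strong convexity and $\Phi(y_{k+1})\ge v_{k-1}$ give

$$\tfrac12\|y_{k+1}-y_k\|^2\le\Phi(y_k)-v_k\le\Delta_k+\Delta_{k-1}.$$

Thus $\Delta_k\le\Delta_{k-1}/2+3\delta/2$, and $\Delta_k\le2^{-k}\Delta_0+3\delta$.

From $\Phi_0(y_1)\le\Phi_0(x^*)$ and (2),

$$\tfrac12\|y_1-x\|^2-\tfrac16\|y_1\|^2\le\tfrac12\|x^*-x\|^2+\delta.$$

Hence $\Delta_0=O(1+\|x\|^2)$, and $\Delta_k\le4\delta$ after the stated number of calls. Take $y(x)=y_{k+1}$ and $\ell_x=v_k+\langle x-y_{k+1},\cdot-x\rangle$. This function is tangent to the envelope of the linearized problem, which lies below $\bar\varphi$. ∎

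We use (6) as the oracle in the upper bounds below. At the points that we query, Lemma 3 costs $O(\mathcal L)$ calls, so rule (b) loses only logarithmic factors. We also use a standard fact: if a convex function has a $\Lambda$-Lipschitz gradient, an affine minorant with error at most $\bar\delta$ at $x$ has slope within $\sqrt{2\Lambda\bar\delta}$ of the gradient at $x$.

We now describe the main method. For a sufficiently large absolute constant $C_0$, assume

$$\kappa\delta/\varepsilon\le(n\mathcal L)^{-C_0}, \tag{7}$$

and increase $\delta$ until equality holds. Put $\mu=\varepsilon/2$ and $F=\bar\varphi+\frac\mu2\|\cdot\|^2$, and let $F^*=\min F$. The gradient of $F$ is $2$-Lipschitz. Adding the tangent of the quadratic to (6) gives affine minorants of $F$ with error at most $\bar\delta$ at the query point.

A *stage* receives $e\in[\varepsilon/2,1/2]$ and a point $c_0$ with $F(c_0)\le F^*+e$. Its purpose is to halve this bound. Let $\theta$ be the oracle value of $F$ at $c_0$ plus $e$. Then

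$$F(c_0)\le\theta-e+\bar\delta,\qquad \theta-F^*\le2e.$$

The set $\{F\le\theta\}$ has diameter at most $\rho=4\sqrt{e/\mu}$. Since $\|\nabla F(c_0)\|\le2\sqrt e$, we have $F\le\theta-e/3$ on $B(c_0,r)$, where $r=\sqrt e/8$.

Let $J$ be the least power of two with $J\ge12n\eta$, where $\eta=\log_2(1+1024J/\mu)$. Thus $J=O(n\mathcal L)$. Set

$$\beta=\frac1{36J},\qquad U=\frac{144}{\beta^2},\qquad \rho_0=\frac{128J}{\sqrt\mu},\qquad \delta_0=\frac{\bar\delta}e,\qquad \xi=\frac{\rho\sqrt{\bar\delta}}e.$$

Then $\delta_0\le\xi^2\le768(n\mathcal L)^{-C_0}$.

The stage keeps a list of at most $J$ vectors $v_i$ with $\|v_i\|\le\rho$. Call $v_i$ *sound* if $F(c_0+v_i)\le\theta-e/3$. Define

$$\Sigma=r^2\,\mathrm{Id}+\sum_iv_iv_i^{\mathsf T},\qquad c=c_0+\frac1{4J}\sum_iv_i,\qquad A=\frac{\Sigma^{1/2}}{4J},$$

$$H(z)=\frac{F(c+Az)-\theta}{e}.$$

We have $H\ge-2$ and $\|A\|\le\rho$. The gradient of $H$ is $(2\rho^2/e)$-Lipschitz.

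If $\|z\|\le1$, then $\Sigma^{1/2}z=rw+\sum t_iv_i$ with $\|w\|^2+\sum t_i^2\le1$. Consequently,

$$c+Az=c_0+\frac1{4J}\Big(rw+\sum_i(1+t_i)v_i\Big)\in\operatorname{conv}\big(B(c_0,r)\cup\{c_0+v_i\}_i\big). \tag{8}$$

An answer $\ell$ *accuses* $v_i$ if $\ell(c_0+v_i)>\theta-e/3$. A true answer never accuses a sound vector. If a true answer accuses no vector, it is at most $\theta-e/3$ on the convex hull in (8).

A *probe at $u$* consists of the following $O(\mathcal L)$ calls.

1. Call the oracle at $c$.
2. Bisect $[0,2]$ until the interval has length at most $8\delta_0$. The midpoint $t$ becomes the left end if the reported value of $H(tu)+t$ is nonpositive, and the right end otherwise. For the final left end $t$, put $\tilde z=tu$.
3. Call the oracle at $c+A\tilde z$. Write the resulting affine model of $H$ as $\langle\tilde g,\cdot\rangle-\tilde\alpha$.

If the first or last answer accuses a vector, the probe *charges* one such vector. The probe returns $(\tilde z,\tilde\alpha,\tilde s)$, where $\tilde s=\tilde g/\tilde\alpha$ if $\|\tilde g\|<\tilde\alpha$, and $\tilde s=0$ otherwise. It is *regular* if it contains no false answer and makes no charge. By (8), a regular probe has $\|\tilde g\|+1/3\le\tilde\alpha$.

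**Lemma 4.** *Fix a list for which some probe is regular. There is a convex function $\omega>0$, with $\omega(0)\le4$ and a $(J/\mu)^{O(1)}$-Lipschitz gradient, such that every regular probe with $\|u\|\le U$ satisfies*

$$H(\tilde z)\le\delta_0,\qquad \Big\|\tilde z-\frac u{\omega(u)}\Big\|\le8U\delta_0,\qquad \|\tilde s-\nabla\omega(u)\|=O(U^2\xi).$$

*Moreover, $\{H\le0\}\subseteq B(0,\rho_0)$.*

**Proof.** The answer at $c$ gives $H(0)\le-1/3+\delta_0\le-1/4$. The last assertion follows from $\|A^{-1}\|\rho\le4J\rho/r=\rho_0$.

The convex function $t\mapsto H(tu)+t$ is negative at $0$ and nonnegative at $2$. Let $t_*$ be its unique positive root. Put $\omega(u)=1/t_*$ and $z(u)=t_*u$. Then $\omega\ge1/2$, $\omega(0)\le4$, and $H(z(u))\le0$.

Define $\alpha(z)=\langle\nabla H(z),z\rangle-H(z)$, so that $\alpha(z)\ge-H(0)\ge1/4$. The tangent inequality for $H$ gives

$$\omega(u)\ge\frac{1+\langle\nabla H(z),u\rangle}{\alpha(z)}\quad\text{for all }z,$$

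with equality at $z=z(u)$. Thus $\omega$ is convex and has the subgradient $\nabla H(z(u))/\alpha(z(u))$ at $u$.

On $\{H\le0\}$, the norm and the Lipschitz constant of $\nabla H/\alpha$ are at most $(J/\mu)^{O(1)}$. A bound of this form therefore holds for the Lipschitz constant of $\omega$. It also holds for that of $z(\cdot)$, because

$$z(u)-z(u')=\frac{u-u'+(\omega(u')-\omega(u))z(u')}{\omega(u)}.$$

Hence the subgradient is Lipschitz in $u$, which proves the smoothness claim.

For $t\ge t_*$, convexity gives $H(tu)+t\ge(t-t_*)/8$. The right end of the bisection is always at least $t_*$, and its left end satisfies $H(tu)+t\le\delta_0$. The final left end is therefore within $8\delta_0$ of $t_*$. This proves the first two estimates.

For the third, both $\tilde z$ and $z(u)$ have norm at most $2U$, and

$$\|\tilde g-\nabla H(\tilde z)\|\le2\xi,\qquad |\tilde\alpha-\alpha(\tilde z)|\le4U\xi+\delta_0,$$

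$$\|\nabla H(\tilde z)-\nabla H(z(u))\|\le16U\xi^2.$$

Convexity also gives

$$|\alpha(z)-\alpha(z')|\le\max\{\|z\|,\|z'\|\}\,\|\nabla H(z)-\nabla H(z')\|.$$

Thus $(\tilde g,\tilde\alpha)$ is within $O(U^2\xi)$ of $(g,\alpha)=(\nabla H(z(u)),\alpha(z(u)))$. Finally, $\|\tilde s\|\le1$, $\alpha\ge1/4$, and

$$\tilde s-\frac g\alpha=\frac{(\alpha-\tilde\alpha)\tilde s+\tilde g-g}{\alpha}.\qquad∎$$

For a *target* $a$ with $\|a\|\le\beta/2$, put

$$\chi(u)=\beta\int_0^{\|u\|}\min\{1,(t-4/\beta)_+\}\,dt,\qquad \psi_a=\omega-\langle a,\cdot\rangle+\chi.$$

This function is convex, with smoothness constant $\Lambda=(J/\mu)^{O(1)}$. Since $\psi_a(0)\le4$ and $\psi_a(u)\ge\beta\|u\|/2-4-\beta/2$, its minimizers have norm at most $18/\beta$.

To *realize* $a$, run Algorithm 1 for $\psi_a$ from $0$, with $M=2$, $\tau=\beta/4$, and $D=18/\beta$. Its queries have norm at most $U$. A probe at $u$ supplies $s=\tilde s-a+\nabla\chi(u)$, which serves both as an evaluation of $\gamma$ and as the $2$-step $(u,s)$. At the returned point, take a vote of $m$ further probes. By (5), $m=\tilde O(n^{2+\vartheta})$, and a realization uses $\tilde O(m)$ calls.

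## ALGORITHM 2: HALVING THE ERROR

**Step 1.** Obtain $\theta$ by a vote of $nm$ calls. Start with an empty list and put $k=\lceil\log_2\rho_0\rceil$.

**repeat**

**Step 2.** Realize $a_0=0$, obtaining $(z_0,\alpha_0,s_0)$, and set $w_0=s_0$. For $j=1,\dots,k$, realize $a_j$ to obtain $(z_j,\alpha_j,s_j)$, where

$$a_j=-\frac\beta2\frac{w_{j-1}}{\|w_{j-1}\|},\qquad w_j=w_{j-1}+\frac{2\|w_{j-1}\|}{\beta}s_j.$$

Take $a_j=0$ if $w_{j-1}=0$.

**Step 3.** Record as the round's candidate the point $c+Az_j$ with the least reported value $\alpha_j(\langle s_j,z_j\rangle-1)$.

**Step 4.** If the round made fewer than $m/4$ charges and some $\|z_j\|\ge9J$, form $v=(c+Az_j-c_0)/2$ for one such $j$. Add $v$ to the list if $\|v\|\le\rho$.

**Step 5.** Delete every vector that has accumulated at least $m/8$ charges. Update $\Sigma$, $c$, and $A$.

**until** $J$ rounds are completed.

**Step 6.** Run a knockout tournament among the $J$ candidates. At level $i=1,\dots,\log_2J$, evaluate each participant by a vote of $2^im$ calls. The smaller value wins its match. Return the overall winner.

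**Theorem 2.** *Assume (7), which holds in particular for $\delta=0$. There is a deterministic $(\tilde O(n^{3+\vartheta}),\tilde O(1))$-reliable method that finds an $\varepsilon$-solution of (1). Consequently, in the presence of at most $K$ false answers,*

$$\tilde O\big(n^{3+\vartheta}+K\big)$$

*oracle calls suffice.*

**Proof.** Algorithm 2 makes $\tilde O(nm)$ calls. We show that it halves the error bound whenever fewer than $nm/8$ answers are false. In that case Step 1 is correct.

Call a round *corrupted* if at least $m/8$ of its probes contain false answers. Call it *void* if it makes at least $m/4$ charges, and *clean* if it is neither corrupted nor void.

*Realizations in a clean round.* Fewer than $m/2$ probes of such a round are irregular, so Lemma 4 applies. Define $\gamma(u)=\tilde s-a+\nabla\chi(u)$ when $\|u\|\le U$ and the probe at $u$ with true answers is regular. Elsewhere put $\gamma(u)=\nabla\psi_a(u)$.

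For large $C_0$, the error $O(U^2\xi)$ meets the hypothesis of Theorem 1, and only irregular probes can be false calls. Hence the returned point $u_j$ has $\|\gamma(u_j)\|\le\beta/4$. Most probes in the subsequent vote are regular, so

$$\|s_j-a_j+\nabla\chi(u_j)\|\le\beta/4. \tag{9}$$

*A clean round with some $\|z_j\|\ge9J$.* The vector $v$ of Step 4 is sound, because

$$F(c_0+v)\le\theta-e/2+\bar\delta\le\theta-e/3.$$

In particular $\|v\|\le\rho$, so it is added. Since $\|\Sigma^{-1/2}v_i\|\le1$ for every listed vector,

$$\|\Sigma^{-1/2}v\|\ge\frac12\Big(\frac{9J}{4J}-\frac14\Big)=1.$$

Adding $v$ at least doubles $\det\Sigma$.

*A clean round with all $\|z_j\|<9J$.* By (9) and Lemma 4, $\|\nabla\omega(u_j)\|\le2\beta$. If $\|u_j\|>4/\beta$, then

$$\omega(u_j)\le4+2\beta\|u_j\|\le3\beta\|u_j\|.$$

This would give $\|z_j\|\ge12J-8U\delta_0\ge9J$, a contradiction. Thus $\nabla\chi(u_j)=0$ and $\|s_j-a_j\|\le\beta/4$. It follows that

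$$\|w_0\|\le\beta/4,\qquad \|w_j\|\le\|w_{j-1}\|/2,\qquad \langle s_j,z_j\rangle\le3/16.$$

Let $z^*$ minimize $H$. Then $|\langle w_k,z^*\rangle|\le2^{-k}\beta\rho_0/4\le1/16$. The vector $w_k$ is a nonnegative combination of the $s_j$ with total weight at least one. Hence $\langle s_j,z^*\rangle\ge-1/16$ for some $j$.

The affine function $\alpha_j(\langle s_j,\cdot\rangle-1)$ is a minorant of $H$. Therefore $H(z^*)\ge-17\alpha_j/16$, and

$$\alpha_j(\langle s_j,z_j\rangle-1)\le-\frac{13}{16}\alpha_j\le\frac{13}{17}H(z^*).$$

Since $H(z^*)\ge-2$, the round's candidate $y$ satisfies

$$F(y)-F^*\le\frac8{17}e+\bar\delta. \tag{10}$$

*Counting the other rounds.* There are at most $n$ corrupted rounds. Only these can add unsound vectors, so at most $n$ unsound vectors ever appear.

A void round that is not corrupted puts more than $m/8$ charges on unsound vectors. At most $n$ such rounds end with the deletion of an unsound vector. In the others, those charges go to vectors that survive the round. Each vector receives fewer than $m/8$ charges over all the rounds it survives, so there are at most $n$ of these rounds too. Thus at most $3n$ rounds are not clean.

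Sound vectors are charged only by false answers, so at most $n$ of them are deleted. There are at most $2n$ deletions altogether.

The quantity $\log_2\det(\Sigma/r^2)$ lies in $[0,n\eta]$, because $\rho^2/r^2=1024/\mu$. Additions never decrease it, and a deletion decreases it by at most $\log_2(1+\rho^2/r^2)\le\eta$. Hence at most $3n\eta$ clean rounds add a vector. All but $3n+3n\eta\le J/2$ candidates satisfy (10).

*The tournament.* Call a winner at level $i$ good if it satisfies (10) with an additional error $i\bar\delta$. A match with right votes and at least one good participant has a good winner.

If level $i$ contains $K_i$ false answers, at most $K_i/(2^{i-1}m)$ of its $J/2^i$ matches have a wrong vote. The fraction of participants that are not good therefore grows by at most $2K_i/(Jm)$. It starts at no more than $1/2$ and grows in total by less than $n/(4J)<1/2$. So the final winner is good, and its error is at most

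$$\frac8{17}e+(1+\log_2J)\bar\delta\le\frac e2.$$

*The complete method.* We have $F(0)-F^*\le1/2$ and $F^*\le\varphi^*+\varepsilon/4$. After $O(\mathcal L)$ stages we obtain $x$ with $\bar\varphi(x)\le\varphi^*+3\varepsilon/4$. Obtain $y(x)$ from Lemma 3 by a vote of $nm$ calls. By (6), it is an $\varepsilon$-solution.

All query points have norm at most $(3n\kappa)^{O(1)}$. Rules (a)–(c) give the stated bounds. ∎

We now remove assumption (7). Theorem 2 supplies gradients that exceed the oracle's resolution by a polynomial factor in $n\mathcal L$, and Algorithm 1 removes this factor.

Take $\vartheta=1$ and keep the normalization of Lemma 3. Let $\delta\le\varepsilon/80$, increasing it if necessary so that $\delta\ge\varepsilon^2/80$. Use $\psi=\bar\varphi$ and $\gamma(x)=\nabla\ell_x$, and set

$$\nu=\sqrt{2\bar\delta},\qquad \Gamma=(n\mathcal L)^{C_1},\qquad \tau=C_2\mathcal L\nu,\qquad M=\Gamma\tau,$$

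where $C_1\ge4$ and $C_2\ge1$ are absolute constants chosen below.

## ALGORITHM 3: ARBITRARY ORACLE ERROR

**Step 1.** Produce $M$-steps by chains with $r_0=2\Gamma$ and length $I'=\lceil\log_2(2+216r_0/M)\rceil$. Find each $z_i$ by the method of Theorem 2, minimizing $\Psi_{i-1}$ on $B(z_{i-1},r_{i-1})$ to accuracy $\lambda r_i$. Evaluate $\gamma$ at the endpoint. Replace any pair that violates (3) by the starting point and the zero vector.

**Step 2.** From these steps, produce $\tau$-steps by Algorithm 1 with $\Lambda=1$ and $D=2$.

**Step 3.** Using $\tau$-steps, run $T=\lceil(64\tau/\varepsilon)^2\rceil$ iterations of Lemma 1 on $B(0,1)$ with $q=0$. Let $\bar x$ be the average.

**Step 4.** Take one more $\tau$-step $(x,s)$ from $\bar x$, and output $y(x)$.

**Theorem 3.** 1. *If $\delta\le\varepsilon/80$, a deterministic method finds an $\varepsilon$-solution of (1) with $\tilde O(n^C+PK)$ calls in the presence of at most $K$ false answers. Here $C$ is an absolute constant.*

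2. *Suppose that a possibly randomized method makes at most $N$ calls and succeeds with probability at least $2/3$ for every problem (1), (2) with the given parameters and every adversary with at most $K$ false answers. Then $N\ge PK/64$.*

**Proof.** 1. In terms of the original parameters, $\min\{n,\nu/\varepsilon\}=O(P)$.

Suppose first that $\nu/\varepsilon>n$. Run the center-of-gravity method [1] on $B(0,1)$ with the slopes $\nabla\ell_x$. Within $O(n\mathcal L)$ calls, it meets a zero slope or discards a point where $\bar\varphi\le\varphi^*+\varepsilon/2$. In either case some reported value is at most $\varphi^*+\varepsilon/2$. By (6), the point $y(x)$ attached to the least reported value is an $\varepsilon$-solution. Any method with $N$ calls is $(N,N)$-reliable, so rule (c) settles this case.

Now let $\nu/\varepsilon\le n$, and use Algorithm 3. The minorants $\ell_x$ form a $(\nu^2,2)$-oracle for $\bar\varphi$, since

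$$0\le\bar\varphi(u)-\ell_x(u)\le\bar\delta+\nu\|u-x\|+\tfrac12\|u-x\|^2\le\nu^2+\|u-x\|^2.$$

In Step 1, $I'=O(\mathcal L)$, $\lambda=M/(24I')$, and $r_i\ge\Gamma\nu/436$. The penalties are known composite terms. The $i$th subproblem has parameter $\kappa_i=1+4r_{i-1}/\lambda$, and, uniformly in $C_1$ and $C_2$,

$$\ln\kappa_i=O(\mathcal L),\qquad \frac{\kappa_i\nu^2}{\lambda r_i}=\nu^2\Big(\frac1{\lambda r_i}+\frac8{\lambda^2}\Big)=O\Big(\frac{\mathcal L^2}{\Gamma^2}\Big).$$

For large $C_1$, each subproblem therefore satisfies (7). By Lemma 2, its solution is an accurate $z_i$. Theorem 2 and rules (a), (c) make Step 1 an $(\tilde O(n^4),\tilde O(1))$-reliable source of true $M$-steps. Rule (c) gives evaluations of $\gamma$ the same reliability.

Next choose $C_2$ so that the hypothesis $\nu\le\tau/(192I)$ of Theorem 1 holds. This is possible because $I=O(\mathcal L)$ uniformly in $C_2$. By rule (b), Step 2 is $(\tilde O(n^{O(1)}),\tilde O(1))$-reliable.

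If fewer than $T\varepsilon/(128\tau)$ steps in Step 3 are false, the last assertion of Lemma 1 gives

$$\bar\varphi^{\,\tau/8}(\bar x)-\varphi^*\le\varepsilon/16+\bar\delta.$$

A true final step satisfies $\bar\varphi(x)\le\bar\varphi(u)+\tau\|\bar x-u\|+\bar\delta$ for every $u$. Consequently,

$$\varphi(y(x))-\varphi^*\le8\big(\bar\varphi^{\,\tau/8}(\bar x)-\varphi^*\big)+2\bar\delta\le\varepsilon.$$

Here $T=\tilde O(n^2)$ and $\tau/\varepsilon=\tilde O(P)$. Rules (a)–(c) complete the upper bound.

2. We return to the original units and assume $K\ge1$. The functions $\pm2\varepsilon t/R$ on $[-R,R]$ have no common $\varepsilon$-solution, and the adversary can make their first $K$ answers identical. Thus $N>K$.

Put $k=\min\{n,\lfloor\sqrt{L\delta}R/(10\varepsilon)\rfloor\}$. If $k\le1$, then $P\le21$ and we are done. Otherwise $P\le16k$.

Take $h=0$, $x_0=0$, and $a=\sqrt{L\delta}/3$. On the $k$-dimensional set

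$$Q=\Big\{(u,t)\in\mathbb R^k\times\mathbb R:\ \sum_iu_i=0,\ \|u\|\le\frac{2R}3,\ |t|\le\frac R3\Big\},$$

embedded isometrically in $\mathbb R^n$, define

$$f_0=a\max_iu_i,\qquad f_{j,\pm}=a\max_i\big\{u_i-\mathbf 1_{i=j}(R/3\pm t)\big\}.$$

The oracle returns the active affine piece of least index. Any two slopes differ by at most $3a=\sqrt{L\delta}$, so (2) holds.

The minimum of $f_{j,\pm}$ is $-2aR/(3k)$. It is attained at $t=\pm R/3$ and $u_i=(2R/3)(\mathbf 1_{i=j}-1/k)$. When $\pm t\le0$, averaging the pieces gives $f_{j,\pm}\ge-aR/(3k)$. Since $aR/(3k)>\varepsilon$, the functions $f_{j,+}$ and $f_{j,-}$ have no common $\varepsilon$-solution.

Their answers agree with those of $f_0$ except where $f_0$ returns piece $j$. Suppose $N\le kK/4$, and run the method on $f_0$. Some piece $j$ is returned at most $K/4$ times in expectation. With probability at least $3/4$, it is returned at most $K$ times.

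For either $f_{j,+}$ or $f_{j,-}$, let the adversary imitate $f_0$ while its budget lasts. On the above event both runs coincide with the run on $f_0$. The method therefore fails on one of the two functions with probability at least $3/8>1/3$. Hence $N>kK/4\ge PK/64$. ∎

The functions in this lower bound are piecewise linear, and their true answers are exact subgradients. Thus $M$-Lipschitz problems with $MR/\varepsilon\ge15n$ require on the order of $nK$ calls, whereas Theorem 2 applies to smooth problems with only polylogarithmic dependence on $L$. Theorem 2 also extends to any norm, with a larger $C_0$: by John's theorem, passing to a suitable Euclidean norm multiplies $LR^2$ by at most $n$.

Our upper bounds use function values and do not cover the additional stochastic noise allowed in [4]. The powers of the logarithms are large. We have not shown that the term $n^{3+\vartheta}$ is necessary, and we leave open whether $\tilde O(n+K)$ calls suffice for smooth problems.
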